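# The Three-Way Trade-Off in Multi-Objective Learning Is a Product Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic weighting methods for multi-objective learning (MOL) try to follow a conflict-avoidant (CA) direction, which decreases all training objectives at once. Chen, Fernando, Ying and Chen (2023) proposed that this goal competes with optimization and generalization. Their bounds concern particular algorithms, so a better algorithm might escape the trade-off. We show that none does for smooth nonconvex losses, and we determine the trade-off up to logarithmic factors. Suppose a method uses $n$ samples, reaches optimization error $\varepsilon$ in training time $O(\varepsilon^{-2})$, and has CA distance $\delta^2$, where $\varepsilon^2\le\delta\ll\varepsilon$ and $n\varepsilon\delta^2\ge1$. Then its worst-case generalization gap is $\widetilde\Omega(1/(n\varepsilon\delta^2))$, however it accesses and reuses the data. A new algorithm, which samples its weights from a Gibbs distribution, attains this bound up to the usual $n^{-1/2}$ term for as many as $1/\varepsilon$ objectives. As a consequence, the optimal population risk of conflict-avoidant methods is $\widetilde\Theta(n^{-1/4})$, while static weighting can attain $O(n^{-1/3})$.

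**Keywords:** multi-objective optimization, Pareto stationarity, generalization, lower bounds, fingerprinting

## 1 Introduction

Multi-objective learning trains one model on several losses, as in multi-task learning and learning under fairness constraints. Given a training set $S=\{z_1,\dots,z_n\}$, the empirical problem is

$$\min_x\ F_S(x):=[f_{S,1}(x),\dots,f_{S,M}(x)],\qquad f_{S,m}:=\frac1n\sum_{i=1}^n f_{z_i,m}.$$

Static weighting minimizes a fixed average of the objectives. Dynamic weighting methods, such as the multi-gradient descent algorithm (MGDA; Désidéri, 2012), recompute the weights at every step in order to follow a CA direction. In experiments they often test no better than static weighting (Kurin et al., 2022; Xin et al., 2022).

Chen et al. (2023) explained this by a three-way trade-off. They bounded the optimization error, generalization error and CA distance of their algorithm MoDo, and observed that parameter choices which improve one bound worsen another. Competing upper bounds do not show that the errors themselves must compete. This raises a first question.

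*__Q1:__ Does every algorithm face a three-way trade-off?*

We prove that it does (Theorem 3.1). The algorithm may inspect each loss function in full, reuse samples, inject noise, and use unlimited computation. We only require its updates to track the CA direction on average. The next question is quantitative.

*__Q2:__ What is the best possible trade-off?*

A matching algorithm (Theorem 3.2) shows that, in the range specified in Corollary 3.3,

$$\boxed{\text{optimization error}\times\text{generalization gap}\times\text{CA distance}=\widetilde\Theta(1/n).}$$

**Technical challenges.**

- **C1)** Lower bounds that count oracle calls say nothing once samples can be reused. We construct a game in which every accurate move marks many previously unmarked samples. Each sample computes its own mark, so the loss can be public.
- **C2)** The marks depend discontinuously on tiny differences, but the loss must be smooth. We blur the moves, encode whole strategies in smooth coordinates, and embed these coordinates so that training gradually magnifies them.
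- **C3)** The CA direction is only $\frac12$-Hölder in the gradients (Chen et al., 2023, Lemma 4.1). Computing weights from subsampled gradients therefore loses accuracy. We compute them from the full training set and randomize them to limit what they reveal.

## 2 Problem Formulation and Target of Analysis

### 2.1 Preliminaries of MOL

A *problem* consists of a distribution $\mathcal D$ and losses $f_{z,m}$, $m\in[M]$, on a Euclidean space of any finite dimension. The samples are drawn independently from $\mathcal D$. We write $f_m=\mathbb E_zf_{z,m}$ and $F=[f_1,\dots,f_M]$.

**Assumption 1.** Every $f_{z,m}$ takes values in $[0,1]$, is $1$-Lipschitz, and has a $1$-Lipschitz gradient.

Let $\lambda^*(x)$ minimize $\|\nabla F_S(x)\lambda\|$ over the simplex $\Delta^M$. The CA direction is $d(x)=-\nabla F_S(x)\lambda^*(x)$. The optimality condition gives, for all $m$ and $\lambda\in\Delta^M$,

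$$\langle\nabla f_{S,m}(x),d(x)\rangle\le-\|d(x)\|^2,\qquad \|\nabla F_S(x)\lambda+d(x)\|^2\le\|\nabla F_S(x)\lambda\|^2-\|d(x)\|^2.\tag{2.1}$$

Throughout, $c$ and $C$ denote positive absolute constants, which may change between occurrences.

### 2.2 Target of analysis

A *method* has a step size $\alpha\in(0,1]$ and a number of steps $T$. Both may depend on $n$, but not on the problem or its dimension. It generates

$$x_0=0,\qquad x_{t+1}=x_t+\alpha d_t$$

by an arbitrary randomized rule that knows $S$ and the losses, but not $\mathcal D$. Its *training time* is $\tau=\alpha T$. Its output $\hat x$ is drawn uniformly from $x_0,\dots,x_{T-1}$.

**Optimization and generalization.** Define

$$R_{\rm opt}(x)=\min_{\lambda\in\Delta^M}\|\nabla F_S(x)\lambda\|,\qquad R_{\rm pop}(x)=\min_{\lambda\in\Delta^M}\|\nabla F(x)\lambda\|,$$

$$R_{\rm gap}(x)=\max_m\|\nabla f_m(x)-\nabla f_{S,m}(x)\|.$$

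Then $|R_{\rm pop}-R_{\rm opt}|\le R_{\rm gap}$. Chen et al. also control generalization through the gap between gradients.

**CA distance.** Let $e_t=d_t-d(x_t)$ and $\bar e_t=\mathbb E[e_t\mid S,x_0,\dots,x_t]$. Define

$$\mathcal E_{\rm ca}=\frac1T\sum_{t<T}\mathbb E\big[\|\bar e_t\|^2+\alpha\|e_t-\bar e_t\|^2\big].\tag{2.2}$$

The first term is the CA direction distance of Chen et al., taken conditionally on the past. The second is the squared displacement caused by noise in one unit of training time. Some such term is necessary: for $M=1$, stochastic gradient descent has zero bias and generalizes when $T\ll n$. Since $\alpha\le1$, the quantity (2.2) is at most the mean squared error of the updates. Our lower bound therefore applies to that measure too.

### 2.3 An algorithm for MOL

Given $0<\delta\le\varepsilon\le1$, set

$$\alpha=\tfrac14,\quad T=\lceil4\varepsilon^{-2}\rceil,\quad\beta=M\delta^{-2},\quad B=\lceil C\delta^{-2}\log(2M/\delta)\rceil,\quad N=\lceil CB/\varepsilon\rceil.$$

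**Algorithm 1 (Gibbs-MGDA).** Draw a list of $N$ independent uniform indices from $[n]$. At each step $t$:

1. *Estimate the gradients.* Reset if $t=0$, or if at least $2B$ indices have been read since the last reset began. A reset sets $\hat Q_t$ to the average of $\nabla F_z(x_t)$ over the next $B$ indices. Otherwise, add to $\hat Q_{t-1}$ the average of $\nabla F_z(x_t)-\nabla F_z(x_{t-1})$ over the next $\lceil B\|x_t-x_{t-1}\|\rceil$ indices. An empty average is zero.
2. *Sample the weights.* Draw $\lambda_t\in\Delta^M$ with density proportional to $\exp(-\beta\|\nabla F_S(x_t)\lambda\|^2)$.
3. *Project.* With $\hat q_{t,m}$ the columns of $\hat Q_t$, let $d_t$ be the projection of $-\hat Q_t\lambda_t$ onto the convex set
$$\mathcal C_t=\{d:\ \|d\|\le1,\ \ \langle\hat q_{t,m},d\rangle+\tfrac12\|d\|^2\le\tfrac12\delta^2\ \text{ for all }m\}.$$

If the list runs out, set $d_t=0$ from then on.

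## 3 Optimization, Generalization and the Optimal Trade-Off

Table 1 summarizes the results.

| Method | Optimization | CA distance | Generalization |
|---|---|---|---|
| MoDo, tuned for risk | $n^{-1/6}$ | $1$ | $n^{-1/6}$ |
| MoDo, tuned for CA | $n^{-1/10}$ | $n^{-1/10}$ | $n^{-1/10}$ |
| Gibbs-MGDA, tuned for risk | $n^{-1/4}$ | $n^{-1/2}$ | $n^{-1/4}$ |
| Gibbs-MGDA | $\varepsilon$ | $\delta^2$ | $n^{-1/2}+(n\varepsilon\delta^2)^{-1}$ |
| Every method | $\le\varepsilon$ | $\le\delta^2$ | $\gtrsim(n\varepsilon\delta^2)^{-1}$ |

*Table 1: Nonconvex rates for fixed $M$, without logarithms. The MoDo rates are those reported by Chen et al. (2023) under their definitions. The last row holds under the conditions of Corollary 3.3.*

### 3.1 A lower bound for all methods

Write $\iota=\log(2+n+\tau)$.

> **Theorem 3.1 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $M\ge1$, and let $\varepsilon,\delta>0$ satisfy
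> $$\varepsilon^2\le\delta\le c\,\varepsilon/\iota^2,\qquad n\varepsilon\delta^2\ge1.$$
> Suppose a method has $\tau\mathcal E_{\rm ca}\le\delta^2/\varepsilon^2$ on every problem with $M$ objectives. Then there is such a problem on which, with probability at least $0.9$, every iterate satisfies
> $$R_{\rm opt}(x_t)>\varepsilon\qquad\text{or}\qquad R_{\rm gap}(x_t)\ge\frac{c}{n\varepsilon\delta^2\iota^5}.$$

The proof is in Appendix A. For $\tau=\varepsilon^{-2}$, the hypothesis on the method is $\mathcal E_{\rm ca}\le\delta^2$. The conclusion holds for all iterates simultaneously, so no stopping rule avoids it.

**Remark 1.** The hard problem has $M$ identical objectives. The theorem therefore also holds when $d(x)$ is replaced by any aggregation rule that returns the negative gradient on identical objectives. For $M=1$, it quantifies how far a method must stray from the training gradient in order to generalize.

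### 3.2 A matching upper bound

> **Theorem 3.2 (Upper bound).** For $0<\delta\le\varepsilon\le1$, Gibbs-MGDA has $\tau\le2\varepsilon^{-2}$. On every problem it satisfies
> $$\mathbb ER_{\rm opt}(\hat x)\le C\varepsilon,\qquad \mathcal E_{\rm ca}\le\max_t\mathbb E\|d_t-d(x_t)\|^2\le8\delta^2,$$
> $$\max_t\mathbb ER_{\rm gap}(x_t)\le C\sqrt{\frac{\log(2M)}n}+C\,\frac{\varepsilon^{-1}\log(2M/\delta)+M}{n\delta^2}.$$

The proof is in Appendix B.

**Remark 2.** The weights contribute only the term $M/(n\delta^2)$. For $M\le1/\varepsilon$, the dominant cost of conflict avoidance is therefore the cost of tracking the training gradients.

### 3.3 The three-way trade-off

> **Corollary 3.3 (Product law).** Let $M\le1/\varepsilon$, $\varepsilon^2\le\delta\le c\varepsilon/\log^2n$, and $1\le n\varepsilon\delta^2\le\sqrt n$. Consider the methods with $\tau\le C\varepsilon^{-2}$ that have $\mathbb ER_{\rm opt}(\hat x)\le\varepsilon$ and $\mathcal E_{\rm ca}\le\delta^2$ on every problem. For suitable absolute constants $C,c$, the smallest worst-case value of $\mathbb ER_{\rm gap}(\hat x)$ among them is
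> $$\widetilde\Theta\big(1/(n\varepsilon\delta^2)\big).$$

*Proof.* For the upper bound, apply Theorem 3.2 with $\varepsilon$ and $\delta$ divided by a constant. For the lower bound, note that $\iota=O(\log n)$ and apply Theorem 3.1 with $(2\varepsilon,2\sqrt C\delta)$, where $C\ge4$. By Markov's inequality, $R_{\rm opt}(\hat x)\le2\varepsilon$ with probability at least $1/2$. The gap bound thus holds with probability at least $0.4$. ∎

Along exact MGDA, (2.1) shows that $\|d(x_t)\|^2$ averages $O(1/\tau)$. Tracking the CA direction with small relative error therefore calls for $\tau\mathcal E_{\rm ca}\ll1$. Call a method *conflict-avoidant* if $\tau\mathcal E_{\rm ca}\le c^2/\iota^4$ on every problem, with $c$ from Theorem 3.1.

> **Corollary 3.4 (Population risk).** Fix $M$. Among conflict-avoidant methods with training time polynomial in $n$, the smallest worst-case value of $\mathbb ER_{\rm pop}(\hat x)$ is $\widetilde\Theta(n^{-1/4})$.

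*Proof.* For the upper bound, use Theorem 3.2 with $\varepsilon=n^{-1/4}$ and $\delta=c\varepsilon/(4\iota^2)$.

For the lower bound, let $n$ be large, $\varepsilon=n^{-1/4}/\iota$ and $\delta=c\varepsilon/\iota^2$. The gap in Theorem 3.1 is then at least $2\varepsilon$.

Suppose $\tau\ge20\varepsilon^{-2}$. Lemma A.5 gives $R_{\rm opt}(\hat x)\le\varepsilon$ with probability at least $3/4$ on the hard problem. Its objectives are identical, so $R_{\rm pop}\ge R_{\rm gap}-R_{\rm opt}\ge\varepsilon$ with probability at least $0.65$.

Suppose instead $\tau<20\varepsilon^{-2}$. Let every objective be $(1+\sin\varepsilon'x)/2$ on $\mathbb R$, with $\varepsilon'=\varepsilon/20$. Bounding the drift, bias and noise separately gives $\mathbb E|x_t|\le\tau\varepsilon'/2+\sqrt\tau+1\le1/(2\varepsilon')$. With probability at least $1/2$ we then have $|\varepsilon'\hat x|\le1$, and so $R_{\rm pop}(\hat x)\ge\varepsilon'/4$. ∎

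*Discussion of trade-off.* Static weighting with one pass of SPIDER (Fang et al., 2018) has population risk $O(n^{-1/3})$ under Assumption 1. Following the CA direction of the training set therefore costs a polynomial factor in the worst case. The product law also gives the price of further accuracy: at a fixed optimization error, halving the CA distance doubles the generalization gap, up to logarithms.

## 4 Related Works

**Theory of MOL.** The closest work is Chen et al. (2023), which formulated the three-way trade-off. Its lower bounds concern the stability of MoDo and the CA distance of static weighting. Fernando et al. (2023), Xiao et al. (2023), Huang and Chen (2026) and Chen (2026) analyze convergence or CA distance for stochastic versions of MGDA. Súkeník and Lampert (2022) and Wegel et al. (2025) study generalization through the structure of the model class. We know of no earlier lower bound that couples all three errors for all methods.

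**Lower bounds in stochastic optimization.** Arjevani et al. (2023) show that finding a stationary point takes $\Omega(\varepsilon^{-3})$ oracle calls under mean-squared smoothness. Their argument multiplies the number of stages by the cost of one stage, as ours does. Amir, Koren and Livni (2021), Amir, Carmon, Koren and Livni (2021) and Schliserman et al. (2024) show that full-batch methods can overfit nonsmooth convex losses. Our bound concerns smooth losses and approximate gradient following.

**Fingerprinting and information.** Condition (G2) below is a Gaussian fingerprinting identity (Bun et al., 2014; Dwork et al., 2015). The count of $\rho^{-2}$ marked samples per round parallels the memorization bound of Attias et al. (2024). Repeatedly identifying samples and making them useless is the idea of Hardt and Ullman (2014) and Steinke and Ullman (2015). Their analyst knows the population. Ours cannot, a restriction studied by Elder (2016) and Nissim et al. (2023).

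Algorithm 1 combines the SPIDER estimator with the exponential mechanism (McSherry and Talwar, 2007). Its analysis uses the information bounds of Xu and Raginsky (2017) and Feldman and Steinke (2018).

## 5 Conclusions, Limitations, and Future Work

For smooth nonconvex MOL, the three-way trade-off binds every method. In the range of Corollary 3.3, it takes the form of a tight product law.

**Limitations.** The results are worst-case and dimension-free. The hard problem has a finite but extremely large dimension, a tower of exponentials. The law is not shown to be tight for $\delta<\varepsilon^2$ or $M>1/\varepsilon$. Gibbs-MGDA computes full gradients, so its optimality is statistical only.

**Future work.** It would be useful to prove the law in polynomial dimension, and to decide whether very many objectives make the trade-off strictly worse.

---

# Appendix

## A Proof of Theorem 3.1

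**Organization of proof.** Section A.1 defines a game in which accurate play separates the training set from the population. Sections A.2–A.4 turn the game into a smooth loss. Section A.5 shows that a method with small CA distance plays accurately. Section A.6 combines these steps.

We construct one objective $f_z$ and repeat it $M$ times, so that $d(x)=-\nabla f_S(x)$. Derivatives are measured in operator norm, and no constant depends on a dimension.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\zeta(r)=1-\chi(r-1)$ and $\varphi(a)=\zeta(\|a\|)a$. The map $\varphi$ is the identity on the unit ball, vanishes for $\|a\|\ge2$, and has first and second derivatives $O(1)$. Set

$$\ell=\lceil C\iota\rceil,\quad\Lambda=2^\ell,\quad K=\Big\lfloor\frac{c_1}{\varepsilon\ell}\Big\rfloor,\quad L=(K+2)\ell,\quad\kappa=\frac{C_1}K,\quad\rho=C_2\ell^2\delta.$$

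The constants $c_1\le1$ and $C_1,C_2\ge1$ are chosen in Section A.6, and the constant $c$ of the theorem is chosen last. The hypotheses imply $\varepsilon\le c/\iota^2$. For small $c$ they therefore give

$$K^{-1}\le\kappa\le1,\qquad K\le n\rho^2,\qquad L\rho+K^{-1}\le c_*,\tag{A.1}$$

where $c_*$ is as small a constant as we wish. In particular, $\rho/\kappa\le K\rho\le c_*$. The lemmas use only (A.1), so their constants do not depend on $c_1,C_1,C_2$.

Finally, put $w=1/(24n)$ and $\sigma=w/\lceil CnK\rceil$. Since $K\le n$, we can choose the constant in $\ell$ so that $\Lambda\ge\max\{C/\sigma,\sqrt{n\tau}\}$.

### A.1 A game that marks samples

**The tree.** The game is played on a finite tree with $K+1$ rounds. At a node $h$ of round $k\le K$, the player makes a move $a\in\mathbb R^{N_k}$. Nature draws $g\sim\mathcal N(0,I)$ and an independent uniform offset $o\in\{0,\sigma,\dots,w-\sigma\}$. Play continues at the child labeled $(J,o)$, where $J$ is a rounding of $\varphi(a)+\sigma g$.

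To define the rounding, fix a ball that contains $\varphi(a)+\sigma g$ with probability at least $1-\sigma$ for every $a$. Round points of this ball to a finite $\sigma$-net, and all other points to $0$. Keep only labels of positive probability. This set of labels does not depend on $a$.

A *strategy* assigns a move $a_h$ to every node. It induces a random play with nodes $h_k$ and moves $a_k$. We write $\mathbf E$ for expectation over this play.

**The data.** A datum is a family $z=(v_h)$, with $v_h\in\mathbb R^{N_k}$ for each node of round $k\le K$. It has a *tag* $b_z(h)$ at every node. The tag at the root is empty. On passing from $h$ to its child $(J,o)$, the tag is extended by the digit

$$\big\lfloor(\langle J,v_h\rangle+o)/w\big\rfloor\bmod(4/w).\tag{A.2}$$

For each node of round $k\le K$ and each possible tag $b$, draw an independent secret $u_{h,b}\sim\mathcal N(0,I/N_k)$. Given the secrets, $\mathcal D$ generates $z$ from the root downward by

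$$v_h=\rho\,u_{h,b_z(h)}+\xi_h,\qquad\xi_h\sim\mathcal N(0,I/N_k)\ \text{independently}.$$

Let $b_*(h)$ be the tag of the datum whose noise is zero everywhere.

The nodes of round $K+1$ are the leaves. There, a move is a vector indexed by tags, and we define $v_h$ as $\theta$ times the basis vector of $b_z(h)$. The constant $\theta$ is fixed in Section A.4.

Write $v_{h,i},\xi_{h,i}$ for the vectors of $z_i$, and $\bar v_h=\frac1n\sum_iv_{h,i}$.

**Two likely events.** Sections A.2–A.4 define a map from points of a certain open set to strategies. This map does not depend on the secrets. Consider the following events, each required at every non-leaf node $h$.

- **(G1)** The Gram matrix of the vectors $\{u_{h,b}\}_b$ and $\{\xi_{h,i}\}_i$ is within $0.01$ of the identity in operator norm.
- **(G2)** For every tag $b$ and every strategy encoded by an iterate,
$$\Big|\Big\langle a_h,\ u_{h,b}-\rho\sum_{i:\,b_{z_i}(h)=b}\xi_{h,i}\Big\rangle\Big|\le0.01\|a_h\|.$$

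We claim that both hold with probability at least $0.99$ for suitable dimensions. Tags are functions of the data, so the likelihood of $S$ factorizes over the secrets. Suppose $m$ samples have tag $b$ at $h$. Summing over these samples, the posterior of $u_{h,b}$ is

$$\mathcal N\Big(\frac{\rho\sum_iv_{h,i}}{1+m\rho^2},\ \frac{I}{N_k(1+m\rho^2)}\Big).$$

Hence, given $S$, the vector

$$u_{h,b}-\rho\sum_i\xi_{h,i}=(1+m\rho^2)u_{h,b}-\rho\sum_iv_{h,i}$$

is centered Gaussian with covariance $(1+m\rho^2)I/N_k$. It is conditionally independent of the iterates. Each instance of (G2) therefore holds with probability tending to one as $N_k\to\infty$, uniformly over methods. The same is true of (G1), by the law of large numbers.

The number of nodes and tags in round $k$ is fixed by the earlier dimensions. Choosing $N_1,N_2,\dots$ successively and taking a union bound proves the claim. We also take $N_k\ge9/\sigma^2$.

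Let $p_h$ be the fraction of training samples with tag $b_*(h)$, and write $u_h^*=u_{h,b_*(h)}$. The coefficients of $\bar v_h$ in the family of (G1) have squared norm at most $\rho^2+1/n\le2\rho^2$. Thus (G1) gives, at non-leaf nodes,

$$\|v_{h,i}\|\le2,\qquad\|\bar v_h\|\le1.5\rho,\qquad\langle\bar v_h,u^*_h\rangle\ge(p_h-0.015)\rho.\tag{A.3}$$

Call round $k\le K$ *accurate* if $\|\kappa a_k-\bar v_{h_k}\|\le\rho/10$.

**Lemma A.1 (Accurate play marks samples).** *Assume (G1) and (G2). Suppose an iterate encodes a strategy whose expected number of inaccurate rounds is at most $K/10$. Then, with probability at least $3/4$ over the play, the final leaf $h$ satisfies*

$$\Pr_{z\sim\mathcal D}\big(b_z(h)=b_*(h)\big)-p_h\ge\frac K{200n\rho^2}.$$

*Proof.* We first treat the training set. By Markov's inequality, at least $K/2$ rounds are accurate with probability at least $0.8$. Also, except with probability $CnK\sigma/w\le0.01$, every round has

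$$|\langle J-\varphi(a_k),\xi_{h_k,i}\rangle|\le w\quad\text{for all }i.\tag{A.4}$$

Assume both events. Consider an accurate round, with node $h$ and move $a$, in which $p_h\ge1/2$. By (A.3),

$$\|a\|\le1.6\rho/\kappa\le1,\qquad\langle a,u_h^*\rangle\ge0.38\rho/\kappa.$$

Summing over the samples with tag $b_*(h)$, conditions (G2) and (G1) give

$$\sum_i\langle a,\xi_{h,i}\rangle\ge\frac1{3\kappa},\qquad\sum_i\langle a,\xi_{h,i}\rangle^2\le\frac{2.6\rho^2}{\kappa^2}.$$

Terms smaller than $2w$ contribute at most $2nw\le1/(12\kappa)$ to the first sum. By Cauchy–Schwarz, at least $1/(42\rho^2)$ samples have $\langle a,\xi_{h,i}\rangle\ge2w$.

For these samples, (A.4) gives $\langle J,v_{h,i}\rangle-\langle J,\rho u_h^*\rangle\in[w,3]$. Their digit (A.2) therefore differs from that of $b_*$. Tags only grow, so they never regain the tag $b_*$. At the leaf,

$$1-p_h\ge\min\Big\{\frac12,\frac K{84n\rho^2}\Big\}=\frac K{84n\rho^2}.$$

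Now take a fresh sample that has tag $b_*(h_k)$. Its noise is independent of $(J,o)$, so

$$\mathbb E|\langle J,\xi_{h_k}\rangle|\le\mathbb E\|J\|/\sqrt{N_k}\le2\sigma.$$

Two numbers at distance $r$ receive different digits with probability at most $(r+\sigma)/w$ over $o$. The fresh sample therefore loses the tag $b_*$ with total probability at most $3K\sigma/w$. By Markov's inequality and the choice of $\sigma$, for $99\%$ of plays the conditional probability of this loss is at most $1/(200n)\le K/(200n\rho^2)$. Subtracting proves the lemma. ∎

### A.2 Smooth coordinates for strategies

Let $P_h>0$ be the probability of reaching $h$, and put $A_h=\sqrt{P_h}\,a_h$. Let $A_k$ collect the $A_h$ of round $k$. Every tuple $(A_1,\dots,A_{K+1})$ determines a unique strategy, recursively from the root, and $\|A_k\|^2=\mathbf E\|a_k\|^2$.

**Lemma A.2.** *Let $V_k=\mathbf E\,\psi_{h_k}(a_k)$. Suppose each $\psi_h$ is constant for $\|a\|\ge2$, and that it and its first two derivatives are bounded by $1$. Then, for $j=1,2$, the $j$-th derivative of $V_k$ in a direction $\dot A$ has absolute value at most*

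$$C\Big(\sum_{i\le k}\Lambda^{2(k-i)}\|\dot A_i\|^2\Big)^{j/2}.$$

*Proof.* Primes denote derivatives along the line with direction $\dot A$. Put

$$I_k=\sum_{h\text{ in round }k}\big(P_h'^2/P_h+|P_h''|\big),$$

so that $I_1=0$. Differentiating $a_h=A_h/\sqrt{P_h}$ twice shows that, when $\|a_h\|\le2$,

$$P_h\big(\|a_h'\|^2+\|a_h''\|\big)\le C\big(\|\dot A_h\|^2+P_h'^2/P_h+|P_h''|\big).\tag{A.5}$$

The same bound holds for $\mu=\varphi(a_h)$ in place of $a_h$, with no restriction on $\|a_h\|$.

Let $q_j$ be the probabilities of the children of $h$. Differentiating the Gaussian density and applying Cauchy–Schwarz on each rounding cell gives

$$\sum_j\frac{q_j'^2}{q_j}\le\frac{\|\mu'\|^2}{\sigma^2},\qquad\sum_j|q_j''|\le\frac{2\|\mu'\|^2}{\sigma^2}+\frac{\|\mu''\|}\sigma.$$

The children are reached with probabilities $P_hq_j$. The product rule and (A.5) therefore give

$$I_{k+1}\le C\sigma^{-2}(I_k+\|\dot A_k\|^2)\le\Lambda^2(I_k+\|\dot A_k\|^2).$$

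Finally, differentiate $V_k=\sum_hP_h\psi_h(a_h)$. By (A.5) and Cauchy–Schwarz, $|V_k'|^2+|V_k''|\le C(I_k+\|\dot A_k\|^2)$. Unrolling the recursion proves the lemma. ∎

The probabilities of round $k$ do not depend on $A_k$. Hence, for any smooth $\psi_h$,

$$\|\nabla_{A_k}V_k\|^2=\mathbf E\|\nabla\psi_{h_k}(a_k)\|^2.\tag{A.6}$$

### A.3 A magnifying embedding

Write $A=(A_1,\dots,A_K)$, and add a clock $s\in\mathbb R$. Let $B_j$ multiply block $A_k$ by $2^{j-k\ell}$. Define

$$\Phi(b)=\bigotimes_i(\cos b_i,\sin b_i),\qquad\Psi(A,s)=\Big(A,\ s,\ \big(\chi(s-j)\Phi(B_jA)\big)_{j=1}^L\Big).$$

Note that $\Psi(0,0)=0$.

We have $\langle\Phi(b),\Phi(b')\rangle=\prod_i\cos(b_i-b_i')$, which is the characteristic function of a uniform sign vector. Hence $\|\Phi\|=1$ and $D\Phi$ is an isometry. By Khintchine's inequality, $D^2\Phi$ and $D^3\Phi$ are $O(1)$.

Define the local norm

$$|(\dot A,\dot s)|_s^2:=\|D\Psi[\dot A,\dot s]\|^2=m_0(s)^2\dot s^2+\sum_km_k(s)^2\|\dot A_k\|^2.$$

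There is no cross term because $\Phi\perp D\Phi$. Summing geometric series gives

$$m_0\asymp1,\qquad m_k\asymp1+2^{\min(s,L)-k\ell}.\tag{A.7}$$

It also shows that $D^2\Psi$ and $D^3\Psi$ are $O(1)$ in the local norm. Local norms at clocks within distance $1$ are comparable. We write $|\cdot|_*$ for the dual norm.

**Lemma A.3.** *There is an absolute $r_0>0$ such that every $y$ at distance less than $r_0$ from the image of $\Psi$ has a unique nearest point $\Psi(\pi(y))$. The map $\pi(y)=(A(y),s(y))$ is smooth, with first and second derivatives $O(1)$ in the local norm.*

*Put $\nu=y-\Psi(\pi(y))$. Then $\nabla(\frac12\|\nu\|^2)=\nu$. For every smooth $U(A,s)$, the vector $\nabla(U\circ\pi)$ is orthogonal to $\nu$, and*

$$\|\nabla(U\circ\pi)\|\asymp|DU|_*,\qquad\langle\nabla(U\circ\pi),\nabla s\rangle=\frac{\partial_sU}{m_0^2}+O(\|\nu\|\,|DU|_*).\tag{A.8}$$

*Proof.* We first show that nearby image points have nearby parameters. Suppose $\|\Psi(A,s)-\Psi(A',s')\|=r\le1/10$. Then $\|A-A'\|\le r$ and $|s-s'|\le r$.

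For $\|b-b'\|\le1$, the inequality $\cos x\le e^{-x^2/2}$ on $[-1,1]$ gives $\|b-b'\|\le2\|\Phi(b)-\Phi(b')\|$. Suppose that $\chi(s-j)=\chi(s'-j)=1$ and $\|B_j(A-A')\|\le1$. Then $\|B_j(A-A')\|\le2r$, and so $\|B_{j+1}(A-A')\|\le4r\le1$. Induction from $j=1$, together with (A.7), yields $|(A-A',s-s')|_s\le Cr$.

Nearest points exist because $\Psi$ is proper. Any two nearest parameters are at local distance $O(r_0)$. The function $p\mapsto\frac12\|y-\Psi(p)\|^2$ has Hessian $D\Psi^\top D\Psi-\langle y-\Psi,D^2\Psi\rangle$. For small $r_0$, this is positive definite on the segment between them, which proves uniqueness.

Apply the implicit function theorem to $D\Psi^\top(y-\Psi)=0$. It gives

$$D\pi=\big(D\Psi^\top D\Psi-\langle\nu,D^2\Psi\rangle\big)^{-1}D\Psi^\top.$$

In coordinates orthonormal for the local norm, the inverted matrix is $I+O(\|\nu\|)$. This proves the first-derivative claims, including (A.8). One more differentiation bounds $D^2\pi$. ∎

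### A.4 The hard loss

The model is $x=(y,\omega)$. When $y$ lies in the tube of Lemma A.3, $x$ encodes the clock $s(y)$ and the strategy with coordinates $A(y)$ and $A_{K+1}=\omega$.

Put $\chi_k=\chi(s-k\ell)$ for $k\le K$, and $\chi_{K+1}=\chi(s-L-4)$. Define

$$Y_z=\sum_{k\le K}\chi_k\,\mathbf E\langle\varphi(a_k),v_{h_k}\rangle,\qquad Z_z=\chi_{K+1}\,\mathbf E\langle\varphi(a_{K+1}),v_{h_{K+1}}\rangle.$$

In $Y_z$, any $v_h$ of norm greater than $2$ is replaced by $0$. On (G1), this does not affect the training set.

If $\chi_k\ne0$, then $s>k\ell$. By Lemma A.2 and (A.7), the first two $A$-derivatives of the $k$-th term are then $O(2^{k\ell-\min(s,L)})$ in the local norm. These bounds form a geometric series, and at most one $\chi_k$ varies at a time. The same argument applies to $Z_z$. We obtain:

> **(D)** $Y_z$ and $Z_z$ have first and second derivatives $O(1)$. For $s\ge L$, their $A$-derivatives are $O(1/\Lambda)$. The same holds for any sum $\sum_{k\le K}\chi_kV_k$ or $\sum_{k\le K}\chi_k^2V_k$ with $V_k$ as in Lemma A.2.

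Fix a small absolute constant $r\le\min\{r_0^2/8,0.01\}$, and put $\theta=r/8$. Let $\operatorname{sat}$ be a smooth function with bounded derivatives that is the identity on $[-1,1]$ and satisfies $|\operatorname{sat}(u)|\le\min\{|u|,2\}$. Define

$$q=\tfrac12\|\nu\|^2+\tfrac\kappa2\|A\|^2+\tfrac12\|\omega\|^2,\qquad g_z=q-\theta\tanh(s/L)-\operatorname{sat}(Y_z)-Z_z,$$

$$f_z=c_0\big(6+\zeta(q/r)(g_z-3)\big).$$

Outside the tube, set $f_z=6c_0$. The cutoff is supported inside the tube, and $|g_z|\le3$ on its support. By (D) and Lemma A.3, Assumption 1 holds for a small absolute $c_0$. The loss does not depend on the secrets, and $g_z(0)=0$.

A bar denotes the average over the training set. Define

$$\Omega=\{x:f_S(x)\le f_S(0)+c_0\theta/2\}.$$

**Lemma A.4.** *Assume (G1).*

*(a) In the tube, $\overline{\operatorname{sat}(Y)}-\bar Y$ has gradient $O(K\rho^2)$.*

*(b) Every $x\in\Omega$ has $q\le r/2$ and $s\ge-L$.*

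*(c) Every $x\in\Omega$ with $s\le L+5$ has $\|\nabla f_S(x)\|\ge c/L$.*

*Proof.* (a) The secrets contribute at most $3K\rho\le1/2$ to each $|Y_{z_i}|$. By (G1) and the triangle inequality, the noise contributions form a vector in $\mathbb R^n$ of norm at most $3K$. So at most $36K^2$ samples have $|Y_{z_i}|\ge1$. Each changes the average gradient by $O(1/n)$, and $K^2/n\le K\rho^2$.

(b) The same decomposition gives $\overline{|Y|}\le3K\rho+3K/\sqrt n\le\theta/10$. On $\Omega$ the cutoff is positive and $\bar g\le\theta/2$. Therefore

$$q-\theta\tanh(s/L)\le0.6\,\theta+|\bar Z|.$$

Since $|\bar Z|\le2\theta$, we get $q\le4\theta=r/2$. Since $\bar Z=0$ for $s<0$ and $\tanh1>0.6$, we get $s\ge-L$.

(c) By (b), $\nabla f_S=c_0\nabla\bar g$ on $\Omega$. The clock term contributes at most $-c/L$ to $\partial_s\bar g$. By (A.3) and (a), the saturated term contributes $O(\rho+K\rho^2)$. This is negligible by (A.1).

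For the final term, put $\gamma=a-\chi_{K+1}D\varphi(a)^\top\bar v_h$ at a leaf $h$ with move $a$. By (A.6), $\|\nabla_\omega\bar g\|^2=\mathbf E\|\gamma\|^2$. If $\|a\|\le1$, then $\langle\varphi(a),\bar v_h\rangle\ge\langle\gamma,\bar v_h\rangle$. If $\|a\|>1$, then $\|\gamma\|\ge1-C\theta\ge1/2$. In both cases, $-\langle\varphi(a),\bar v_h\rangle\le C\|\gamma\|$.

It follows that $\partial_s\bar g\le-c/L+C\|\nabla_\omega\bar g\|$. Now (A.8) gives the claim. ∎

### A.5 Small CA distance forces accurate play

Write $\mathcal E=\tau\mathcal E_{\rm ca}$.

**Lemma A.5.** *On every problem with identical objectives,*

$$\mathbb E\sum_{t<T}\alpha\|\nabla f_S(x_t)\|^2\le4+6\mathcal E.$$

*On the hard problem, all iterates lie in $\Omega$ except with probability $C\mathcal E$.*

*Proof.* Put $G_t=\nabla f_S(x_t)$. Smoothness and Young's inequality give

$$f_S(x_{t+1})-f_S(x_t)\le-\frac\alpha4\|G_t\|^2+\Big(\alpha\|\bar e_t\|^2+\frac{\alpha^2}2\|e_t\|^2\Big)+\alpha(1-\alpha)\langle G_t,e_t-\bar e_t\rangle.$$

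The terms in the large parentheses are nonnegative, and their expected sum is at most $1.5\mathcal E$. The last terms are martingale differences with total variance at most $\mathcal E$. Taking expectations proves the first claim. Markov's and Doob's inequalities prove the second. ∎

To measure inaccuracy, define

$$U(A,s)=\sum_{k\le K}\mathbf E\Big[\frac\kappa2\|a_k\|^2-\chi_k\langle\varphi(a_k),\bar v_{h_k}\rangle+\frac{\chi_k^2}{2\kappa}\|\bar v_{h_k}\|^2\Big],$$

$$H(y)=\tfrac12\|\nu\|^2+U(\pi(y)).$$

Each bracket is at least $(\kappa\|a_k\|-\chi_k\|\bar v_{h_k}\|)^2/(2\kappa)\ge0$. When $\chi_k=1$ and $\|a_k\|\le1$, it equals $\|\kappa a_k-\bar v_{h_k}\|^2/(2\kappa)$. So on (G1), once $\chi_k=1$, an inaccurate round contributes at least $\rho^2/(200\kappa)$. Consequently,

$$s\ge L\ \text{ and }\ H\le H_0:=\frac{K\rho^2}{2000\kappa}\quad\Longrightarrow\quad\mathbf E[\#\text{ inaccurate rounds}]\le\frac K{10}.\tag{A.9}$$

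Extend $H$ to all $y$ by multiplying it by $\zeta((\|\nu\|^2+\kappa\|A\|^2)/(2r))$. On (G1), the extension is nonnegative, has Hessian $O(1)$, and vanishes at $0$. It is unchanged within a constant distance of the $y$-projection of $\Omega$. We continue to call it $H$.

**Lemma A.6 (One step).** *Assume (G1) and $x_t\in\Omega$. Put*

$$\eta_t=\frac\rho{\kappa L}+\frac\kappa L+K\rho^2\ \text{ if }s(y_t)\le L+4,\qquad\eta_t=\frac1\Lambda\ \text{ otherwise}.$$

*Let $\mathbb E_t$ condition on the secrets, $S$ and $x_0,\dots,x_t$. Then*

$$\mathbb E_tH(y_{t+1})\le H(y_t)+C\alpha\big(\eta_t^2+\|\bar e_t\|^2+\alpha\,\mathbb E_t\|e_t-\bar e_t\|^2\big).$$

*Proof.* The method sees the secrets only through $S$, so $\mathbb E_te_t=\bar e_t$.

*Step 1: two bounds in the clock direction.* Wherever the extension leaves $H$ unchanged, we claim that

$$|\langle\nabla H,\nabla s\rangle|\le C\frac\rho\kappa\|\nabla H\|+C\|\nabla H\|^2,\qquad\|\nabla^2H\,\nabla s\|\le C(\kappa+\|\nabla H\|).\tag{A.10}$$

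By Lemma A.3, both $\|\nu\|$ and $|DU|_*$ are $O(\|\nabla H\|)$. The derivative $\partial_sU$ vanishes unless $s\in(k\ell,k\ell+1)$ for some $k\le K$. In that case,

$$\partial_sU=-\frac{\chi_k'}\kappa\,\mathbf E\langle\kappa\varphi(a_k)-\chi_k\bar v_{h_k},\ \bar v_{h_k}\rangle.$$

Later rounds contribute only $\frac\kappa2\|A_i\|^2$ to $U$. Hence, by (A.6),

$$\|\nabla_{A_k}U\|^2=\mathbf E\|\kappa a_k-\chi_kD\varphi(a_k)^\top\bar v_{h_k}\|^2.$$

At every node,

$$\|\kappa\varphi(a)-\chi_k\bar v\|\le4\|\kappa a-\chi_kD\varphi(a)^\top\bar v\|.$$

Indeed, the two vectors agree if $\|a\|\le1$. Otherwise, the first has norm at most $2\kappa\|a\|$ and the second has norm at least $\kappa\|a\|/2$.

Since $m_k(s)=O(1)$ here, we obtain $|\partial_sU|\le C(\rho/\kappa)|DU|_*$. With (A.8), this proves the first bound in (A.10).

For the second, differentiate $\langle\nu,\nabla s\rangle=0$ to get $\nabla^2(\frac12\|\nu\|^2)\nabla s=-(\nabla^2s)\nu$. Also, (D) and (A.3) give $D^2U=O(\kappa+\rho+\rho^2/\kappa)=O(\kappa)$. Hence $\|\nabla^2(U\circ\pi)\|\le C(\kappa+|DU|_*)$, as required.

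*Step 2: separating the clock.* Let $\Gamma=\sum_{k\le K}\chi_k^2\,\mathbf E\|\bar v_{h_k}\|^2/(2\kappa)$. On $\Omega$,

$$\bar g=H-\Gamma+\tfrac12\|\omega\|^2-\theta\tanh(s/L)-\bar Z+\big(\bar Y-\overline{\operatorname{sat}(Y)}\big).$$

By (D), $\Gamma$ has gradient $O(\rho^2/\kappa)=O(K\rho^2)$. Together with (D) and Lemma A.4(a), this gives

$$\nabla_y\bar g(x_t)=\nabla H(y_t)+\vartheta\,\nabla s(y_t)+O(\eta_t).$$

Here $|\vartheta|\le1/L$ if $s\le L+4$, and $|\vartheta|\le C$ otherwise.

Put $\alpha'=c_0\alpha$ and $G=\|\nabla H(y_t)\|$. Let $\hat y$ be the result of following the vector field $\nabla s$ from $y_t$ for time $-\alpha'\vartheta$. For small $c_0$, this path stays where (A.10) holds.

If $s\le L+4$, then (A.10) and Grönwall's inequality show that $\nabla H$ changes by at most $C(\kappa+G)/L$ along the path. Integrating the first bound in (A.10), and using that $L$ is large, gives

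$$H(\hat y)\le H(y_t)+\alpha'\big(G^2/8+C\eta_t^2\big),\qquad\|\nabla H(\hat y)-\nabla H(y_t)\|\le G/8+C\eta_t.\tag{A.11}$$

The point $\hat y$ differs from $y_t-\alpha'\vartheta\nabla s(y_t)$ by $O(\alpha'^2/L^2)$. Since $L^{-2}\le\kappa/L\le\eta_t$,

$$y_{t+1}=\hat y-\alpha'\nabla H(y_t)+O(\alpha'\eta_t)+\alpha e_t^y,\tag{A.12}$$

where $e_t^y$ is the $y$-component of $e_t$.

If $s>L+4$, all factors $\chi(s-j)$ equal $1$ along the path. The flow is then a translation in the clock coordinate, and $H$ is invariant under it. So (A.11) and (A.12) hold in this case too.

*Step 3: descent.* Expand $H$ around $\hat y$, using (A.11), (A.12) and the Hessian bound. For small $c_0$,

$$\mathbb E_tH(y_{t+1})-H(y_t)\le-\tfrac12\alpha'G^2+C\alpha(G+\eta_t)(\eta_t+\|\bar e_t\|)+C\alpha^2\,\mathbb E_t\|e_t\|^2.$$

Since $c_0$ is an absolute constant, Young's inequality absorbs the terms containing $G$. ∎

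### A.6 Completing the proof

Choose $c_1$ so that the bound $c/L$ in Lemma A.4(c) exceeds $\varepsilon$. This is possible because $L\le3c_1/\varepsilon$.

Work on (G1), and stop at the first iterate that leaves $\Omega$ or has $H>H_0$. Before stopping, Lemma A.4(c) gives

$$\eta_t^2\le C\Big(\frac{\rho^2}{\kappa^2}+\kappa^2+K^2L^2\rho^4\Big)\|\nabla f_S(x_t)\|^2+\Lambda^{-2}.$$

Sum Lemma A.6, and use Lemma A.5 with $\mathcal E\le\delta^2/\varepsilon^2\le1$. The expected stopped value of $H$, restricted to (G1), is at most

$$C\Big(\frac{\rho^2}{\kappa^2}+\kappa^2+K^2L^2\rho^4+\frac1n+\frac{\delta^2}{\varepsilon^2}\Big).$$

Recall that $H_0=K^2\rho^2/(2000C_1)$. By Markov's inequality, the probability that (G1) holds and the stopped value exceeds $H_0$ is at most

$$CC_1\Big(\frac1{C_1^2}+\frac{C_1^2}{K^4\rho^2}+L^2\rho^2+\frac1{K^3}+\frac{\delta^2}{\varepsilon^2K^2\rho^2}\Big).\tag{A.13}$$

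We have $K\ge c_1/(2\varepsilon\ell)$ and $\delta\ge\varepsilon^2$. Hence $K^2\rho\ge c_1^2C_2/4$ and $\varepsilon K\rho\ge c_1C_2\delta/2$. Choose $C_1$ large, then $C_2$ large, and then $c$ small. This makes both (A.13) and the exit probability in Lemma A.5 at most $0.01$.

Thus, with probability at least $0.9$, (G1) and (G2) hold and every iterate lies in $\Omega$ with $H\le H_0$.

On this event, take an iterate with $R_{\rm opt}\le\varepsilon$. Lemma A.4(c) gives $s>L+5$, so $\chi_{K+1}=1$. By (A.9), Lemma A.1 applies. Also, $\mathbf E\|a_{K+1}\|^2=\|\omega\|^2\le r\le0.01$. With probability at least $1/2$ over the play, we therefore have both $\|a_{K+1}\|\le1$ and the conclusion of Lemma A.1.

The only data-dependent part of $\nabla_\omega f_z$ is $-c_0\nabla_\omega Z_z$. By (A.6), with $h$ the final leaf,

$$R_{\rm gap}^2\ge c_0^2\,\mathbf E\big\|D\varphi(a_{K+1})^\top(\mathbb E_zv_h-\bar v_h)\big\|^2\ge\frac{c_0^2\theta^2}2\Big(\frac K{200n\rho^2}\Big)^2.$$

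The last step keeps only the coordinate of the tag $b_*(h)$. Substituting $K$ and $\rho$ gives $R_{\rm gap}\ge c/(n\varepsilon\delta^2\iota^5)$.

The probability $0.9$ includes the draw of the secrets. Some fixed choice of the secrets therefore achieves it, and that choice defines the required problem. ∎

## B Proof of Theorem 3.2

**Organization of proof.** Lemma B.1 bounds the error and sensitivity of the Gibbs weights. We then bound the three errors in turn.

We use the following result of Pinelis (1994, Theorem 3.5). If a Hilbert-space martingale $X_j$ starts at zero and its increments have norms at most $b_j$, then

$$\Pr\Big(\sup_j\|X_j\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_jb_j^2}\Big).\tag{B.1}$$

### B.1 Auxiliary lemma

**Lemma B.1.** *Let $P_S$ be the law of the weights sampled at a point $x$. Then $\mathbb E_{P_S}\|\nabla F_S(x)\lambda+d(x)\|^2\le\delta^2$. If $S'$ differs from $S$ in one sample, then*

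$$\mathrm{KL}(P_S\,\|\,P_{S'})\le\frac{C\beta^2}{n^2}\big(R_{\rm opt}(x)^2+\delta^2+n^{-2}\big).$$

*Proof.* We begin with a standard bound (cf. Kalai and Vempala, 2006). For a continuous convex $\psi$ on $\Delta^M$, put $W(\beta)=\int e^{-\beta(\psi-\min\psi)}$. Shrinking the simplex toward a minimizer by a factor $u\in(0,1]$ shows that $W(\beta/u)\ge u^{M-1}W(\beta)$. So $\beta^{M-1}W(\beta)$ is nondecreasing. Under the Gibbs law of $\psi$,

$$\mathbb E\psi-\min\psi=-W'(\beta)/W(\beta)\le(M-1)/\beta\le\delta^2.\tag{B.2}$$

With (2.1), this proves the first claim.

For the second, let $\psi_0=\|\nabla F_S(x)\lambda\|^2$, $\psi_1=\|\nabla F_{S'}(x)\lambda\|^2$ and $\psi_u=(1-u)\psi_0+u\psi_1$. Taylor's formula for the log-partition function gives

$$\mathrm{KL}(P_S\|P_{S'})=\beta^2\int_0^1(1-u)\operatorname{Var}_u(\psi_1-\psi_0)\,du,$$

where the variance is under the Gibbs law of $\psi_u$. Since $|\sqrt{\psi_1}-\sqrt{\psi_0}|\le2/n$, we have $(\psi_1-\psi_0)^2\le Cn^{-2}(\psi_u+n^{-2})$. By (B.2), $\mathbb E_u\psi_u\le(R_{\rm opt}(x)+2/n)^2+\delta^2$. ∎

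### B.2 CA distance and optimization error

First run the algorithm with an infinite list. Each index read adds a martingale difference of norm at most $2/B$ to each column of the estimation error. At most $3B$ indices are read from the start of one reset to the start of the next. Apply (B.1) and a union bound over the $M$ columns and at most $T$ resets. The event

$$\mathcal G=\{\|\hat q_{t,m}-\nabla f_{S,m}(x_t)\|\le\delta\ \text{ for all }t,m\}$$

fails with probability at most $2MTe^{-B\delta^2/24}\le\delta^2$.

On $\mathcal G$, every $d\in\mathcal C_t$ satisfies $\langle\nabla f_{S,m}(x_t),d\rangle\le-\frac14\|d\|^2+\frac32\delta^2$. Since $\alpha=1/4$, smoothness gives

$$f_{S,m}(x_{t+1})\le f_{S,m}(x_t)-\frac\alpha8\|d_t\|^2+\frac32\alpha\delta^2.$$

As $\tau\delta^2\le2$, summing yields $\sum_t\alpha\|d_t\|^2\le32$. The path length is therefore at most $\sqrt{32\tau}\le8/\varepsilon$.

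Each reset after the first follows at least $B$ reads made outside resets. So at most $B+2(T+8B/\varepsilon)\le N$ indices are read in total. On $\mathcal G$, the finite list does not run out and the two runs agree.

On $\mathcal G$, (2.1) also gives $d(x_t)\in\mathcal C_t$. Projection is nonexpansive, so

$$\|d_t-d(x_t)\|\le\delta+\|\nabla F_S(x_t)\lambda_t+d(x_t)\|.$$

Off $\mathcal G$, the left side is at most $2$. Lemma B.1 now gives $\mathbb E\|d_t-d(x_t)\|^2\le8\delta^2$.

Since $R_{\rm opt}(x_t)\le\|d_t\|+\|d_t-d(x_t)\|$, we conclude that

$$\sum_{t<T}\mathbb ER_{\rm opt}(x_t)^2\le C.\tag{B.3}$$

Hence $\mathbb ER_{\rm opt}(\hat x)\le C\varepsilon$.

### B.3 Generalization gap

We may assume $\delta\ge1/n$, since the bound is trivial otherwise. Condition on the index list and on the listed samples. The remaining samples $S^\circ$ are independent draws from $\mathcal D$. The iterates are now functions of the weight sequence $\boldsymbol\lambda=(\lambda_0,\dots,\lambda_{T-1})$ alone.

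Let $S^{(i)}$ replace an unlisted sample $z_i$ by an independent copy. Independence and convexity of relative entropy give

$$I(S^\circ;\boldsymbol\lambda)\le\sum_iI(z_i;\boldsymbol\lambda\mid S^\circ_{-i})\le\sum_i\mathbb E\,\mathrm{KL}\big(P_{\boldsymbol\lambda\mid S}\,\|\,P_{\boldsymbol\lambda\mid S^{(i)}}\big).$$

Given the earlier weights, the runs on $S$ and $S^{(i)}$ are at the same point. The chain rule, Lemma B.1 and (B.3) therefore bound this information, averaged over the conditioning, by $C\beta^2/n$.

For fixed $x$, put

$$X(x)=\max_m\Big\|\frac1n\sum_{z_i\in S^\circ}\big(\nabla f_{z_i,m}(x)-\nabla f_m(x)\big)\Big\|.$$

By (B.1), $\Pr(X(x)\ge u)\le2Me^{-nu^2/8}$, and so $\mathbb Ee^{nX(x)^2/16}\le3M$. The Donsker–Varadhan inequality gives

$$\mathbb EX(x_t)^2\le\frac{16}n\Big(\frac{C\beta^2}n+\log(3M)\Big).$$

The listed samples contribute at most $2N/n$ to the gap. Hence

$$\mathbb ER_{\rm gap}(x_t)\le\frac{2N}n+\frac{C\beta}n+C\sqrt{\frac{\log(2M)}n}.$$

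Substituting $N$ and $\beta$ completes the proof. ∎

## References

- I. Amir, Y. Carmon, T. Koren, R. Livni. Never go full batch (in stochastic convex optimization). NeurIPS, 2021.
- I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.
- I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. Roy. Information complexity of stochastic convex optimization. ICML, 2024.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- L. Chen. Improved convergence rates for stochastic multi-gradient descent which close the gap: a proof by AI. arXiv:2607.18174, 2026.
- L. Chen, H. Fernando, Y. Ying, T. Chen. Three-way trade-off in multi-objective learning: optimization, generalization and conflict-avoidance. arXiv:2305.20057, 2023.
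- J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. Comptes Rendus Mathématique, 2012.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
- S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- V. Feldman, T. Steinke. Calibrating noise to variance in adaptive data analysis. COLT, 2018.
- H. Fernando et al. Mitigating gradient bias in multi-objective learning: a provably convergent approach. ICLR, 2023.
- M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.
- C. Huang, L. Chen. Regularity-aware stochastic MGDA with adaptive per-iterate conflict-avoidant update. arXiv:2607.15412, 2026.
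- A. Kalai, S. Vempala. Simulated annealing for convex optimization. Mathematics of Operations Research, 2006.
- V. Kurin et al. In defense of the unitary scalarization for deep multi-task learning. NeurIPS, 2022.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
- K. Nissim, U. Stemmer, E. Tsfadia. Adaptive data analysis in a balanced adversarial model. NeurIPS, 2023.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.
- M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients. arXiv:2401.12058, 2024.
- T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.
- P. Súkeník, C. Lampert. Generalization in multi-objective machine learning. arXiv:2208.13499, 2022.
- T. Wegel, F. Kovačević, A. Ţifrea, F. Yang. Learning Pareto manifolds in high dimensions: how can regularization help? AISTATS, 2025.
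- P. Xiao, H. Ban, K. Ji. Direction-oriented multi-objective learning: simple and provable stochastic algorithms. NeurIPS, 2023.
- D. Xin et al. Do current multi-task optimization methods in deep learning even help? NeurIPS, 2022.
- A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.
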